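# Short proofs of the limit optimality system and the error identity for optimal control of Signorini's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give short proofs of the two theorems on which the adaptive method of Rademacher and Rosin for optimal control of Signorini's problem rests. The first states that the penalized optimality systems converge to a limit system with complementarity relations. The second splits the error in the goal functional into regularization, discretization and numerical parts. The setting is theirs: two or three dimensions, a contact boundary with Lipschitz normal away from the Dirichlet boundary, unconstrained volume controls, and a smooth goal functional with strongly convex control cost. We obtain the first theorem from two energy estimates, without auxiliary boundary value problems and without the regularity hypotheses these required. We obtain the second, for every local minimizer, from one Lipschitz estimate and the trapezoidal rule. Two sign misprints in the original statements are corrected.

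## 1. Introduction

Shaping an elastic workpiece that touches a rigid tool leads to an optimal control problem governed by Signorini's variational inequality. In computations, the contact condition is penalized, the penalized problem is discretized, and the discrete equations are solved inexactly. Rademacher and Rosin [14, Thm. 4.1] express the effect of these three steps on the goal functional by an exact identity. Its weights are multipliers of the original problem, which they construct in a limit theorem [14, Thm. 3.4]. Most of the work lies in the limit theorem, so we prove both results.

Penalization is a classical route to optimality conditions for variational inequalities, see Barbu [4]. For the obstacle problem, the passage to the limit is analyzed by Schiela and Wachsmuth [15] and by Meyer, Rademacher and Wollner [12], whose paper is the direct predecessor of [14]. Recent work on the scalar obstacle case includes [1, 3]. The error identity belongs to the dual weighted residual method of Becker and Rannacher [5], from which the use of the trapezoidal rule comes. Versions for controlled obstacle problems are given in [7, 9, 12].

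The obstacle proof of the limit theorem does not carry over directly to Signorini's problem, because the penetration lives on the boundary and is not a test function. In [14], it is lifted into the domain, and three auxiliary elasticity problems are studied. The lifting lemma [14, Lemma 2.1] assumes a $C^{1,1}$ subdomain along the contact boundary and that all penetrations belong to $H^{1/2}_{00}$. We avoid this construction. The only information needed about the penetration is that its penalty energy tends to zero, and the estimate that proves convergence of the states already contains this fact. The extra hypotheses thereby disappear.

The other ingredients of this part are known. The compactness argument for the states is that of the classical penalty method [11], cf. [2, Prop. 3.2]. The use of $L^4$ to differentiate the penalized problem appears, for instance, in [2, Prop. 3.5]. The Cauchy–Schwarz step and the factor 3 in (14) below are taken from [14], and the lower semicontinuity argument for the sign condition is standard.

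Our proof of the error identity does not use the limit theorem. In [14], the trapezoidal rule is applied to a Lagrangian in six variables, and the result is rearranged by means of the complementarity relations. We apply the rule to the goal functional itself. Then only the three equations of the optimality system enter, and multipliers satisfying them follow from a single inequality. The density argument in that step goes back to Mignot [13], see also Wachsmuth [16, Thm. 6.1]. There it is preceded by a theorem on directional differentiability of the solution operator; for Signorini's problem such a theorem is given in [6]. Here, Lipschitz continuity suffices.

Section 2 fixes the setting. Section 3 contains the limit theorem and Section 4 the error identity. No result of [14] is used in the proofs.

## 2. Problem formulation

### 2.1. Signorini's problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. As in [14], the Dirichlet boundary $\Gamma_D$ and the contact boundary $\Sigma:=\Gamma_C$ have positive distance, and the outer normal $n$ is Lipschitz on $\Gamma_C$. We set
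$$V:=\{v\in H^1(\Omega)^d : v=0\text{ on }\Gamma_D\},\qquad V^0:=L^2(\Omega)^d,\qquad W:=H^{1/2}(\Gamma_C),$$
where $W$ is the space of traces of $H^1(\Omega)$ on $\Gamma_C$. The embeddings $V\subset V^0\subset V'$ are dense and compact. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $V^0$, and $\langle\cdot,\cdot\rangle$ for dual pairings. About the elasticity operator $A:V\to V'$ we use only that it is linear, bounded and elliptic:
$$\langle Av,v\rangle\ge\beta\|v\|_V^2\qquad\forall v\in V,\quad\text{with }\beta>0 .$$

The normal trace $\tau v:=v|_{\Gamma_C}\cdot n$ has the following property:
$$\tau:V\to W\text{ is linear, bounded and onto, and }W\subset L^4(\Sigma)\text{ continuously.}\tag{1}$$
The embedding is the Sobolev trace theorem for $d\le3$. For the rest, extend the field that equals $n$ on $\Gamma_C$ and $0$ on $\Gamma_D$ to a Lipschitz field $N$ on $\bar\Omega$. Then $\tau v$ is the trace of $v\cdot N$, and the trace of any $\zeta\in H^1(\Omega)$ equals $\tau(\zeta N)$.

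By (1), $\tau$ has a bounded linear right inverse $R:W\to(\ker\tau)^\perp$. Since $v-R\tau v\in\ker\tau$ for all $v\in V$, we have
$$R^*\tau^*=\mathrm{id}_{W'},\qquad \ell=\tau^*(R^*\ell)\quad\text{for every }\ell\in V'\text{ that vanishes on }\ker\tau.\tag{2}$$

Given a gap function $\psi\in W$, put $G(v):=\psi-\tau v$ and $K:=\{v\in V: G(v)\ge0\text{ a.e. on }\Sigma\}$. This set is closed and convex, and it contains $R\psi$. Signorini's problem with load $q\in V'$ is
$$u\in K,\qquad\langle Au-q,\,v-u\rangle\ge0\quad\forall v\in K.\tag{3}$$

Apart from textbook functional analysis, we need only the basic existence theorem for monotone operators [10, Cor. III.1.8], in the following form.

*Let $C\subset V$ be nonempty, closed and convex. Let $F:V\to V'$ be continuous with $\langle Fu-Fv,u-v\rangle\ge\beta\|u-v\|_V^2$ for all $u,v\in V$. Then for each $q\in V'$ there is exactly one $u\in C$ with $\langle Fu-q,v-u\rangle\ge0$ for all $v\in C$.*

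Adding the inequalities for two loads shows that $q\mapsto u$ is Lipschitz with constant $1/\beta$. In particular, (3) has a Lipschitz solution operator $S:V'\to V$.

### 2.2. Comparison between contact problems

The two scalar problems considered in [14] also satisfy (1). Here $V$ and $V^0$ are the scalar versions of the spaces above, and $\psi\in W$ is the negative of the lower obstacle.

| | $\Sigma$ | $W$ | $\tau$ |
|---|---|---|---|
| Obstacle | $\Omega$ | $V$ | $-\mathrm{id}$ |
| Simplified Signorini | $\Gamma_C$ | $H^{1/2}(\Gamma_C)$ | $-\mathrm{tr}$ |

Hence everything below holds for all three problems. In the scalar cases, the notation of [14] is recovered by reversing the signs of $\tau$, $\psi$ and the multipliers $\lambda,\mu$.

### 2.3. Optimization problem

Let $J(q,u)=j(u)+g(q)$, where $j:V\to\mathbb R$ and $g:V^0\to\mathbb R$ are three times continuously differentiable. We regard $\nabla j(u)$ as an element of $V'$ and $\nabla g(q)$ as an element of $V^0$. As in [14], $j$ is bounded from below and $g''(q)(h,h)\ge\alpha\|h\|^2$ for some $\alpha>0$. Therefore
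$$g(q+h)\ge g(q)+(\nabla g(q),h)+\tfrac\alpha2\|h\|^2\qquad\forall q,h\in V^0 .\tag{4}$$
In particular, $g$ is convex and has bounded sublevel sets. The optimal control problem is
$$\min_{q\in V^0}\ f(q):=J(q,S(q)).\tag{P}$$

## 3. Regularization and discretization

### 3.1. Regularization

For $u\in V$, let $w(u):=\max(-G(u),0)\in L^4(\Sigma)$ be the penetration. For $\gamma>0$, the penalty term of [14, Sec. 2.2] and its derivative are
$$r(\gamma;u)(v):=\gamma^3\int_\Sigma w(u)^3\,\tau v\,\mathrm ds,\qquad \partial_ur(\gamma;u)(\varphi,v)=3\gamma^3\int_\Sigma w(u)^2\,\tau\varphi\,\tau v\,\mathrm ds .$$
The map $r(\gamma;\cdot):V\to V'$ is monotone. It is Fréchet differentiable by (1), Hölder's inequality and the scalar Taylor bound
$$|(x+y)_+^3-x_+^3-3x_+^2y|\le3(|x|+|y|)\,y^2 .$$
The derivative is continuous because $w:V\to L^4(\Sigma)$ is continuous.

By the existence theorem with $C=V$, the operator $F_\gamma:=A+r(\gamma;\cdot)$ has a Lipschitz inverse $S_\gamma:V'\to V$. Each $F_\gamma'(u)$ is elliptic and hence invertible, so $S_\gamma$ is continuously differentiable by the inverse function theorem. The regularized problem is
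$$\min_{q\in V^0}\ f_\gamma(q):=J(q,S_\gamma(q)).\tag{$\mathrm P_\gamma$}$$

**Proposition 3.1.** *Problem $(\mathrm P_\gamma)$ has a global minimizer. For every local minimizer $q_\gamma$ there are $u_\gamma,p_\gamma\in V$ with*
$$Au_\gamma=q_\gamma+\tau^*\lambda_\gamma,\qquad A^*p_\gamma=\nabla j(u_\gamma)-\tau^*\mu_\gamma,\qquad p_\gamma+\nabla g(q_\gamma)=0,\tag{5}$$
*where $\lambda_\gamma,\mu_\gamma\in L^{4/3}(\Sigma)$, regarded as elements of $W'$, are given by*
$$\lambda_\gamma=-\gamma^3w(u_\gamma)^3,\qquad\mu_\gamma=3\gamma^3w(u_\gamma)^2\,\tau p_\gamma .\tag{6}$$

*Proof.* The function $f_\gamma$ has bounded sublevel sets. It is weakly sequentially lower semicontinuous, because $V^0\subset V'$ is compact and $g$ is convex and continuous. Thus a global minimizer exists.

For a local minimizer, put $u_\gamma:=S_\gamma(q_\gamma)$ and let $p_\gamma$ solve $F_\gamma'(u_\gamma)^*p_\gamma=\nabla j(u_\gamma)$. These are the first two equations in (5). The chain rule gives $0=f_\gamma'(q_\gamma)h=(p_\gamma+\nabla g(q_\gamma),h)$ for all $h\in V^0$, which is the third. □

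From now on, $\gamma\to\infty$ refers to an arbitrary sequence of parameters. The second assertion of the next lemma replaces the auxiliary problems of [14].

**Lemma 3.2.** *Let $q_\gamma\rightharpoonup q$ in $V^0$ as $\gamma\to\infty$, and put $u_\gamma:=S_\gamma(q_\gamma)$, $w_\gamma:=w(u_\gamma)$. Then*
$$u_\gamma\to S(q)\ \text{ in }V\qquad\text{and}\qquad E_\gamma:=\gamma^3\int_\Sigma w_\gamma^4\,\mathrm ds\to0 .$$

*Proof.* Let $u:=S(q)$. Since $\tau u\le\psi$, we have $w_\gamma^3\,\tau(u_\gamma-u)\ge w_\gamma^4$. Testing $F_\gamma(u_\gamma)=q_\gamma$ with $u_\gamma-u$ therefore gives
$$\beta\|u_\gamma-u\|_V^2+E_\gamma\le\langle q_\gamma-Au,\,u_\gamma-u\rangle .\tag{7}$$
Hence $u_\gamma$ and $E_\gamma$ are bounded, and so $w_\gamma\to0$ in $L^4(\Sigma)$.

Every subsequence has a further subsequence with $u_\gamma\rightharpoonup v$ in $V$. The convex continuous functional $\|w(\cdot)\|_{L^4(\Sigma)}$ is weakly lower semicontinuous, so $v\in K$. As $q_\gamma\to q$ in $V'$, the right side of (7) tends along this subsequence to $\langle q-Au,v-u\rangle$, which is nonpositive by (3). Thus the left side of (7) tends to zero along the whole sequence. □

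**Theorem 3.3.** *Under the assumptions of Section 2, the following holds for $\gamma\to\infty$.*

1. *Every sequence $q_\gamma$ of global minimizers of $(\mathrm P_\gamma)$ has a weakly convergent subsequence in $V^0$. Every such subsequence converges strongly, and its limit is a global minimizer of* (P).

2. *Let $(q_\gamma,u_\gamma,\lambda_\gamma,p_\gamma,\mu_\gamma)$ be any solutions of* (5), (6) *with $q_\gamma\to\bar q$ in $V^0$, and let $\bar u:=S(\bar q)$. Then there are $\bar p\in V$ and $\bar\lambda,\bar\mu\in W'$ such that*
$$\begin{aligned}u_\gamma&\to\bar u\ \text{ in }V,&\quad\lambda_\gamma&\to\bar\lambda\ \text{ in }W',&\quad\tau^*\lambda_\gamma&\to\tau^*\bar\lambda\ \text{ in }V',\\ p_\gamma&\rightharpoonup\bar p\ \text{ in }V,&\mu_\gamma&\rightharpoonup\bar\mu\ \text{ in }W',&\tau^*\mu_\gamma&\rightharpoonup\tau^*\bar\mu\ \text{ in }V'.\end{aligned}\tag{8}$$
*The limits satisfy*
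$$A\bar u=\bar q+\tau^*\bar\lambda,\qquad A^*\bar p=\nabla j(\bar u)-\tau^*\bar\mu,\qquad\bar p+\nabla g(\bar q)=0,\tag{9}$$
$$G(\bar u)\ge0,\qquad\bar\lambda\le0,\qquad\langle\bar\lambda,G(\bar u)\rangle=0,\tag{10}$$
$$\langle\bar\lambda,\tau\bar p\rangle=0,\qquad\langle\bar\mu,G(\bar u)\rangle=0,\qquad\langle\bar\mu,\tau\bar p\rangle\ge0 .\tag{11}$$

Here $\bar\lambda\le0$ means that $\langle\bar\lambda,z\rangle\le0$ for all nonnegative $z\in W$.

*Proof. Convergence of the controls.* By Lemma 3.2, $f_\gamma(q)\to f(q)$ for each fixed $q$. So $\inf j+g(q_\gamma)\le f_\gamma(0)$ shows that $q_\gamma$ is bounded. Consider any subsequence with $q_\gamma\rightharpoonup\bar q$. For every $q\in V^0$, (4) and minimality give
$$j(S_\gamma(q_\gamma))+g(\bar q)+(\nabla g(\bar q),q_\gamma-\bar q)+\tfrac\alpha2\|q_\gamma-\bar q\|^2\le f_\gamma(q).$$
By Lemma 3.2 again,
$$f(\bar q)+\tfrac\alpha2\limsup_{\gamma\to\infty}\|q_\gamma-\bar q\|^2\le f(q).\tag{12}$$
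Hence $\bar q$ is a global minimizer, and the choice $q=\bar q$ gives strong convergence. This proves part 1.

*Convergence of the multipliers.* In part 2, Lemma 3.2 gives $u_\gamma\to\bar u\in K$ and $E_\gamma\to0$. Testing the adjoint equation in (5) with $p_\gamma$ yields
$$\langle Ap_\gamma,p_\gamma\rangle+D_\gamma=\langle\nabla j(u_\gamma),p_\gamma\rangle,\qquad D_\gamma:=3\gamma^3\int_\Sigma w_\gamma^2(\tau p_\gamma)^2\,\mathrm ds\ge0 .\tag{13}$$
Thus $\|p_\gamma\|_V$ and $D_\gamma$ are bounded. Moreover, $p_\gamma=-\nabla g(q_\gamma)$ converges in $V^0$ to $\bar p:=-\nabla g(\bar q)$. Hence $\bar p\in V$ and $p_\gamma\rightharpoonup\bar p$ in $V$. By (2) and (5),
$$\lambda_\gamma=R^*(Au_\gamma-q_\gamma),\qquad\mu_\gamma=R^*(\nabla j(u_\gamma)-A^*p_\gamma).$$
The first sequence converges strongly and the second weakly. This gives (8), and (9) is the limit of (5). Since $\lambda_\gamma\le0$, also $\bar\lambda\le0$.

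*Complementarity relations.* Wherever $w_\gamma\neq0$, we have $G(u_\gamma)=-w_\gamma$. So (6) gives $\langle\lambda_\gamma,G(u_\gamma)\rangle=E_\gamma\to0$ and, by the Cauchy–Schwarz inequality,
$$|\langle\mu_\gamma,G(u_\gamma)\rangle|=3\,|\langle\lambda_\gamma,\tau p_\gamma\rangle|=3\gamma^3\Big|\int_\Sigma w_\gamma^2\cdot w_\gamma\tau p_\gamma\,\mathrm ds\Big|\le\sqrt{3E_\gamma D_\gamma}\to0 .\tag{14}$$
In each of these three pairings, one factor converges strongly and the other at least weakly. This proves the equalities in (10) and (11).

Finally, $v\mapsto\langle Av,v\rangle$ is convex and continuous, hence weakly lower semicontinuous. So (13) implies $\langle A\bar p,\bar p\rangle\le\langle\nabla j(\bar u),\bar p\rangle$. By (9), this is $\langle\bar\mu,\tau\bar p\rangle\ge0$. □

**Remark 3.4.** Proposition 3.1 and Theorem 3.3 give [14, Thm. 3.4] without the hypotheses of [14, Lemma 2.1]. The variables $\theta_\gamma$ and $\bar\theta$ used there equal $p_\gamma$ and $\bar p$. The inequality $\bar\lambda\ge0$ printed in [14, (15b)] is correct for the two scalar problems and follows from (10) by the sign change of Section 2.2. For Signorini's problem it is a misprint: the proof in [14] also works with $\lambda_\gamma=-\gamma^3w_\gamma^3\le0$.

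### 3.2. Discretization

In [14], the system (5), (6) is discretized in a finite element space $V_h\subset V$ and solved by an inexact Newton method. All we use is that the output is a triple $(\tilde q,\tilde u,\tilde p)\in V^0\times V\times V$. Following (6), we attach to it
$$\tilde\lambda:=-\gamma^3w(\tilde u)^3,\qquad\tilde\mu:=3\gamma^3w(\tilde u)^2\,\tau\tilde p .\tag{15}$$
Thus $\tau^*\tilde\lambda=-r(\gamma;\tilde u)$ and $\tau^*\tilde\mu=\partial_ur(\gamma;\tilde u)(\tilde p,\cdot)$.

## 4. An a-posteriori representation of the total error

From Section 3 we take only notation.

### 4.1. Multipliers

The error identity requires a solution of the three equations (9). We construct it directly.

**Lemma 4.1.** *Let $\bar q$ be a local minimizer of* (P) *and $\bar u:=S(\bar q)$. Then exactly one triple $(\bar\lambda,\bar p,\bar\mu)\in W'\times V\times W'$ satisfies* (9).

*Proof.* Let $v\in\ker\tau$ and $t\in\mathbb R$. Since $K+tv=K$, we read off from (3) that
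$$\langle A\bar u-\bar q,v\rangle=0\qquad\text{and}\qquad S(\bar q+tAv)=\bar u+tv .$$
The first relation and (2) provide $\bar\lambda$.

Put $\bar p:=-\nabla g(\bar q)\in V^0$. The function $j\circ S$ is Lipschitz on a $V'$-neighborhood of $\bar q$, say with constant $L$. We compare its values at $\bar q+th$ and $\bar q+tAv$, where $h\in V^0$. For small $t>0$,
$$0\le f(\bar q+th)-f(\bar q)\le j(\bar u+tv)-j(\bar u)+g(\bar q+th)-g(\bar q)+tL\|h-Av\|_{V'} .$$
Dividing by $t$ and letting $t\downarrow0$, we obtain
$$(\bar p,h)-\langle\nabla j(\bar u),v\rangle\le L\|h-Av\|_{V'}\qquad\forall h\in V^0,\ v\in\ker\tau .\tag{16}$$

With $v=0$, this says that $h\mapsto(\bar p,h)$ is bounded in the norm of $V'$. It is therefore represented by an element of $V''=V$, that is, $\bar p\in V$. As $V^0$ is dense in $V'$, we may now let $h\to Av$ in (16). Doing so for $v$ and $-v$ shows that $\nabla j(\bar u)-A^*\bar p$ vanishes on $\ker\tau$, and (2) provides $\bar\mu$. The triple is unique because $\tau^*$ is injective. □

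By uniqueness, these are the multipliers of Theorem 3.3, and of [14, (15)], whenever $\bar q$ arises there as a limit.

### 4.2. Error representation

**Definition 4.2.** *The primal, control and dual residuals are the functionals*
$$\tilde\rho:=\tilde q-A\tilde u+\tau^*\tilde\lambda,\qquad\tilde\rho^{\,q}:=\nabla g(\tilde q)+\tilde p,\qquad\tilde\rho^{\,*}:=\nabla j(\tilde u)-A^*\tilde p-\tau^*\tilde\mu$$
*on $V$, $V^0$ and $V$, respectively.*

**Theorem 4.3.** *Under the assumptions of Section 2, let $\bar q$ be a local minimizer of* (P), *with state $\bar u$ and the multipliers of Lemma 4.1. Let $\gamma>0$ and $(\tilde q,\tilde u,\tilde p)\in V^0\times V\times V$ be arbitrary, and define $\tilde\lambda,\tilde\mu$ by* (15). *Then*
$$\begin{aligned}J(\bar q,\bar u)-J(\tilde q,\tilde u)={}&\big\langle\tfrac12(\bar\mu+\tilde\mu),\,\tau\bar u-\tau\tilde u\big\rangle+\big\langle\bar\lambda-\tilde\lambda,\,\tfrac12\tau(\bar p+\tilde p)\big\rangle\\&+\tfrac12\big[\tilde\rho(\bar p-\tilde p)+\tilde\rho^{\,q}(\bar q-\tilde q)+\tilde\rho^{\,*}(\bar u-\tilde u)\big]\\&+\tilde\rho(\tilde p)+\mathscr R,\end{aligned}\tag{17}$$
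*where, with $e:=(\bar q-\tilde q,\bar u-\tilde u)$,*
$$\mathscr R:=\frac12\int_0^1J'''\big((\tilde q,\tilde u)+te\big)(e,e,e)\;t(t-1)\,\mathrm dt .$$

*Proof.* For each variable $x$, write $\delta x:=\bar x-\tilde x$ and $\hat x:=\frac12(\bar x+\tilde x)$. By (9) and Definition 4.2,
$$\begin{aligned}\tfrac12\big(\nabla j(\bar u)+\nabla j(\tilde u)\big)&=A^*\hat p+\tau^*\hat\mu+\tfrac12\tilde\rho^{\,*},\\ \tfrac12\big(\nabla g(\bar q)+\nabla g(\tilde q)\big)&=-\hat p+\tfrac12\tilde\rho^{\,q},\\ A\,\delta u-\delta q&=\tau^*\delta\lambda+\tilde\rho .\end{aligned}\tag{18}$$
We apply the trapezoidal rule
$$\phi(1)-\phi(0)=\tfrac12\big(\phi'(0)+\phi'(1)\big)+\tfrac12\int_0^1\phi'''(t)\,t(t-1)\,\mathrm dt$$
to $\phi(t):=J((\tilde q,\tilde u)+te)$. With the first two lines of (18), it becomes
$$J(\bar q,\bar u)-J(\tilde q,\tilde u)=\langle A\,\delta u-\delta q,\hat p\rangle+\langle\hat\mu,\tau\,\delta u\rangle+\tfrac12\tilde\rho^{\,*}(\delta u)+\tfrac12\tilde\rho^{\,q}(\delta q)+\mathscr R .$$
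By the third line of (18) and $\hat p=\tilde p+\frac12\delta p$, the first term on the right equals $\langle\delta\lambda,\tau\hat p\rangle+\frac12\tilde\rho(\delta p)+\tilde\rho(\tilde p)$. This is (17). □

**Remark 4.4.** Identity (17) is [14, (20)], again with $\theta=p$. Apart from $\mathscr R$, its three lines are the regularization, discretization and numerical parts of the error. The remainder vanishes for quadratic $J$.

Our residuals agree with [14, Def. 4.1], except that the control residual is printed there with $-\tilde p$. This is a misprint: the optimality condition [14, (17d)] and the computation [14, (21)] both have $+\tilde p$.

The proof did not use the particular form (15). So (17) also holds for any other $\tilde\lambda,\tilde\mu\in W'$, such as finite element projections of (15), provided that the residuals in Definition 4.2 are formed with them.

## 5. Conclusions and outlook

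The limit theorem follows from testing the state equation with $u_\gamma-\bar u$ and the adjoint equation with $p_\gamma$. It needs no $L^\infty$ bound, no lifting of the penetration and no auxiliary boundary value problem. The error identity follows from inequality (16) and the trapezoidal rule. It needs no penalty limit, no derivative of $S$, no complementarity relation and no Lagrangian.

Lemma 4.1 relies on the density of the controls in $V'$, so boundary controls or control constraints would require another argument at that point. The computable estimators of [14] arise from (17) by further approximations, about whose accuracy we make no claim.
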